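# Multi-armed Bandit Experiments without Propensity Weights: Exact Unbiasedness and Full Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial yields an estimate of the treatment effect that is exactly unbiased and has minimum variance. After a bandit experiment, analysts have had to give up one of these properties. Sample means are biased, while inverse propensity weighting is noisy and is unavailable for deterministic policies. We show that both properties can be recovered without changing the experiment. For the anytime UCB algorithm, we give an estimator that is exactly unbiased at every horizon for all bounded reward distributions. For two arms, and for the hardest pair among many, its variance asymptotically attains the sequential Cramér–Rao bound, including the constant, uniformly over all gaps. The bound is also attained for Gaussian Thompson sampling on every instance with a unique best arm. A nearly efficient version needs only two replays of the log per arm. Finally, we prove that no sequential weighting scheme can match the guarantee for UCB under any policy, because it must forfeit the Lai–Robbins number of observations.

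## 1 Introduction

A multi-armed bandit (MAB) experiment moves participants toward the better treatment as evidence accumulates. This lowers the regret, but it leaves fewer observations for estimating the average treatment effect (ATE). Simchi-Levi and Wang (2023) identified the Pareto frontier between these goals, up to logarithmic factors, for well-separated arms. Their design randomizes every assignment and forces extra exploration, so that an inverse propensity weighted (IPW) estimator is both exactly unbiased and accurate. They left open the sharp constants and part of the small-gap regime, where they suspected that the variance of IPW was the obstacle.

To see why exact unbiasedness matters, suppose that a health agency pools many small adaptive trials of one drug. Averaging removes the noise of the individual estimates, but it does not remove their bias. Moreover, the agency does not choose the designs. It receives logs from standard algorithms, such as the upper confidence bound (UCB) algorithm or Thompson sampling (TS). The propensities of UCB are zero or one, and those of TS vanish quickly on inferior arms.

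This leads to the question we study. *Does the log of an unmodified bandit algorithm already contain an exactly unbiased ATE estimator that loses no information?*

### 1.1 Preliminaries

There are $K\ge2$ arms and $n$ rounds. An instance $\nu=(P_1,\dots,P_K)$ consists of arbitrary distributions on $[-1,1]$, with means $\mu_a$ and variances $\sigma_a^2$. Put $\mu^*=\max_a\mu_a$, $\Delta_a=\mu^*-\mu_a$ and $\Delta^{(i,j)}=\mu_i-\mu_j$.

Rewards come from a table of independent variables $X_{a,s}\sim P_a$, where $X_{a,s}$ is revealed at the $s$-th pull of arm $a$. The mean of the first $s$ entries is $\bar X_{a,s}$. The policy is known. It chooses the arm $a_t$ from the history and an independent random seed, and observes the reward $r_t$. Its propensities are $\pi_t(a)$. Except in Theorem 2, the first $K$ rounds play each arm once.

Let $N_a(t)$ count the pulls of arm $a$ through round $t$. Write $N_a=N_a(n)$ and $N=(N_1,\dots,N_K)$. The regret is $\mathcal R=\sum_a\Delta_a\mathbb EN_a$. We also put
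$$V^{(i,j)}=\frac{\sigma_i^2}{\mathbb EN_i}+\frac{\sigma_j^2}{\mathbb EN_j},\qquad N_{\min}=\min_a\mathbb EN_a .$$
An estimator is *unbiased* if its expectation equals its target on every instance.

Let $Z$ record the counts and the unordered rewards of each arm. Given $Z$, each arrangement of the observations into a history has probability proportional to $\prod_t\pi_t(a_t)$, which does not involve $\nu$. Therefore
$$\hat\mu_a=\mathbb E[X_{a,1}\mid Z],\qquad \hat\Delta^{(i,j)}=\hat\mu_i-\hat\mu_j$$
are statistics, and they are unbiased. This is the construction of Blackwell (1947). The difficulty is its variance, which can be of constant order if the final counts reveal the first reward. We control this effect through the following quantity.

**Definition 1 (Order sensitivity).** *Let $p_a(k)$ be the largest probability, over fixed permutations of the first $\lfloor k\rfloor$ rewards of arm $a$, that running the policy on the permuted table with the same seed changes $N$.*

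We use one concentration bound. By the maximal inequality of Hoeffding (1963), for $u\ge1$, $w>1$ and $x>0$,
$$\mathbb P\big(\exists s\in[u,wu]:\ \sqrt s\,|\bar X_{a,s}-\mu_a|\ge x\big)\le2e^{-x^2/(2w)}.\tag{1}$$

### 1.2 Contributions and Main Results

Every unbiased ATE estimator has variance at least $V^{(i,j)}$ (Theorem 1). Our main result, Theorem 4, is that anytime UCB satisfies
$$\operatorname{Var}\hat\Delta^{(i,j)}=V^{(i,j)}+o(1/N_{\min})\quad\text{uniformly over all instances.}$$
The gaps may be fixed, zero, or shrinking at any rate. The exploration schedule may be logarithmic, as in UCB1, or polynomial, so the result covers regret levels from $\log n$ to $n^{1-\alpha}$ for every $\alpha>0$. Theorem 5 proves the same formula for TS on each instance with a unique best arm.

The proofs rest on a replay identity, which bounds the variance in terms of order sensitivity and also gives an easily computed estimator. For UCB, we then show that two runs on reordered rewards merge exactly, even though the indices change with time.

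We also show that weighting cannot achieve this (Theorem 2). Suppose that a sequentially weighted estimator has the usual root-$n$ accuracy when two arms tie. Then, under any policy, the inferior arm must receive the Lai–Robbins number of pulls *in addition to* the pulls needed for estimation.

### 1.3 Related Work

**Regret and inference.** Ma, Cai and Wei (2026) extend the trade-off of Simchi-Levi and Wang (2023) to confidence intervals, general gaps and structured bandits, up to constants. Kalvit and Zeevi (2021), Khamaru and Zhang (2024) and Han et al. (2024) describe the pull counts of UCB and derive normal limits for sample means. The deterministic approximation (5) below comes from this line of work. Fan and Glynn (2022) give laws of large numbers for TS. These results do not give exact unbiasedness, for which we need the counts of two runs to be equal and not merely close.

**Bias in MABs.** Nie et al. (2018) and Shin et al. (2019) determine the sign of the bias of sample means, and Wang, Chen and Lu (2026) characterize its size for index policies. The corrections of Deshpande et al. (2018) and Chen et al. (2022) reduce the bias without removing it. The adaptive weights of Hadad et al. (2021) need positive propensities and are generally biased after normalization. Bowden and Trippa (2017) Rao–Blackwellize IPW for randomized designs. To our knowledge, no published estimator is both exactly unbiased and efficient for UCB or TS.

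**Sequential estimation and techniques.** Theorem 1 is the bound of Wolfowitz (1947), written with its remainder. Ferebee (1983) studies Blackwell's estimator for a stopped Wiener process. Our replay identity uses the antisymmetry of exchangeable pairs (Stein 1986). Tracking the lowest index played is familiar from Weber (1992) for indices that do not depend on time. We also borrow the change of measure of Lai and Robbins (1985), the geometric waiting times of Agrawal and Goyal (2013), and exponential clocks as in Anderson (2007).

## 2 Unbiased Inference for UCB Experiments

We begin with the benchmark and show that weighting falls short of it. We then construct the replay estimator and prove its efficiency for UCB.

### 2.1 A Lower Bound and A Limit of Weighting

**Theorem 1.** *Let $T$ be unbiased for $\tau=\sum_ac_a\mu_a$, and put $S_a=\sum_{s\le N_a}(X_{a,s}-\mu_a)$. On every instance,*
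$$\operatorname{Var}T=\sum_a\frac{c_a^2\sigma_a^2}{\mathbb EN_a}+\mathbb E\Big(T-\tau-\sum_a\frac{c_aS_a}{\mathbb EN_a}\Big)^2.$$

*Proof.* For $|z|\le1/2$, replace $dP_a(x)$ by $(1+z(x-\mu_a))\,dP_a(x)$. Unbiasedness gives
$$\mathbb E\Big[T\prod_{s\le N_a}\big(1+z(X_{a,s}-\mu_a)\big)\Big]=\tau+zc_a\sigma_a^2 .$$
Both sides are polynomials in $z$, so $\mathbb E[TS_a]=c_a\sigma_a^2$. The $S_a$ are terminal values of orthogonal martingales, with $\mathbb ES_a=0$ and $\mathbb ES_a^2=\sigma_a^2\mathbb EN_a$. Expanding the square proves the identity. ∎

In particular, suppose that $T_a$ is unbiased for $\mu_a$, and let $e_a=\operatorname{Var}T_a-\sigma_a^2/\mathbb EN_a$. Then
$$V^{(i,j)}\le\operatorname{Var}(T_i-T_j)\le V^{(i,j)}+2e_i+2e_j.\tag{2}$$
It therefore suffices to treat one arm at a time.

Call an estimator of $\mu_a$ *sequentially weighted* if it has the form
$$\sum_{t=1}^nh_t\Big(f_t+\frac{\mathbb I\{a_t=a\}}{\pi_t(a)}(r_t-f_t)\Big).$$
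Here $h_t$ and $f_t$ are bounded functions of the history before round $t$, we have $h_t=0$ whenever $\pi_t(a)=0$, and $\sum_th_t=1$ always. These estimators are unbiased. They include IPW, augmented IPW, and their versions with adaptive weights that sum to one.

**Theorem 2.** *Fix $\nu$ with $\sigma_a>0$. Obtain $\nu'$ by replacing $P_a$ with a distribution $P'$ such that $D=\mathrm{KL}(P_a,P')\in(0,\infty)$. For each $n$ take any policy. Let $T$ be a sequentially weighted estimator of $\mu_a$, or the difference of such estimators for arm $a$ and another arm. If $\operatorname{Var}_{\nu'}T\le n^{-1+o(1)}$, then*
$$\mathbb E_\nu N_a\ge(1-o(1))\Big(\frac{\log n}{D}+\frac{\sigma_a^2}{\operatorname{Var}_\nu T}\Big).\tag{3}$$

*Proof.* Let $Q=\sum_th_t^2/\pi_t(a)$, with $0/0=0$, and let $\Pi_t=\sum_{u\le t}\pi_u(a)$. The estimation error is a sum of martingale differences, so $\operatorname{Var}_\nu T\ge\sigma_a^2\mathbb E_\nu Q$. The same argument applies under $\nu'$. Since $P_a\ll P'$, the variance of $P'$ is positive, and hence $\mathbb E_{\nu'}Q\le n^{-1+o(1)}$.

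Fix $\delta\in(0,1/3)$ and put $k=(1-3\delta)\log n/D$. Let $\tau$ be the last $t\le n$ with $\Pi_t\le k$. This is a stopping time because $\Pi$ is predictable. The weight $H=\sum_{t\le\tau}h_t$ satisfies $H^2\le kQ$ by Cauchy–Schwarz. Thus $\mathbb P_{\nu'}(|H|>\delta)\le n^{-1+o(1)}$.

Under $\nu$, the variable $N_a(\tau)-\Pi_\tau$ has mean zero and variance at most $k$. So $N_a(\tau)\le(1+\delta)k$ with probability tending to one. By the strong law, the log-likelihood ratio of $\nu$ to $\nu'$ at time $\tau$ is at most $(1+2\delta)kD\le(1-\delta)\log n$, again with probability tending to one. Changing measure gives
$$\mathbb P_\nu(|H|>\delta)\le o(1)+n^{1-\delta}n^{-1+o(1)}\to0 .$$

On $\{|H|\le\delta\}$ we have $\tau<n$, so $\Pi_\tau>k-1$. On the same event, Cauchy–Schwarz gives $(1-\delta)^2\le Q(\Pi_n-\Pi_\tau)$. Taking square roots and expectations,
$$(1-\delta)^2(1-o(1))\le\mathbb E_\nu Q\cdot\mathbb E_\nu(\Pi_n-\Pi_\tau).$$
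Finally, $\mathbb E_\nu N_a=\mathbb E_\nu\Pi_\tau+\mathbb E_\nu(\Pi_n-\Pi_\tau)$. Letting $\delta\to0$ gives (3). ∎

For two arms, choose $P'$ to make the arms tie. The infimum of $D$ over such choices is the divergence in the Lai–Robbins lower bound. If a policy attains that bound, the first term of (3) uses up all of its pulls. Every sequentially weighted estimator with root-$n$ accuracy at ties then has asymptotic efficiency zero.

### 2.2 An Estimator and A Sufficient Condition

#### 2.2.1 The replay estimator

A *replay* permutes some recorded rewards of one arm and reruns the policy with the same seed. It *fails* if it requests a reward that is not in the log. Both runs have $n$ rounds, so a replay fails exactly when the permutation changes $N$.

> **Algorithm 1: Replay estimator for arm $a$**
>
> **Input:** the log, the policy, its seed, and $\varepsilon\in(0,1/6]$.
>
> 1. Let $\ell$ be the largest power of two not exceeding $\max(1,\varepsilon N_a)$. Put $M=\max(1,\lfloor(1-\varepsilon)N_a/\ell\rfloor)$.
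> 2. Split the first $M\ell$ rewards into consecutive blocks of length $\ell$, with means $B_1,\dots,B_M$.
> 3. Draw $J$ uniformly from $\{1,\dots,\ell\}$. Replay with rewards $1$ and $J$ exchanged, and let $\chi_1$ indicate failure.
> 4. Draw $J'$ uniformly from $\{1,\dots,M\}$. Replay the original table with blocks $1$ and $J'$ exchanged, and let $\chi_2$ indicate failure.
>
> **Output:** $\tilde\mu_a=\bar X_{a,M\ell}+(X_{a,1}-X_{a,J})\chi_1+(B_1-B_{J'})\chi_2$.

We write $\tilde\Delta^{(i,j)}=\tilde\mu_i-\tilde\mu_j$.

**Theorem 3.** *For every policy, instance and $n\ge K$, we have $\mathbb E[\tilde\mu_a\mid Z]=\hat\mu_a$. Hence $\tilde\mu_a$ is unbiased and $\operatorname{Var}\hat\mu_a\le\operatorname{Var}\tilde\mu_a$.*

*Proof.* Fix a count vector $\mathbf n$, which determines $\ell$ and $M$. Fix one of the exchanges that the algorithm may then use. Let $d$ be the corresponding difference of rewards or block means, and let $\chi$ indicate that the exchange changes $N$.

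The exchange is an involution that preserves the law of the table and reverses the sign of $d$. It preserves the event $\{N=\mathbf n,\ \chi=0\}$, and it preserves $Z$ on that event. Therefore, for bounded $f$,
$$\mathbb E\big[d\,(1-\chi)f(Z)\,\mathbb I\{N=\mathbf n\}\big]=0 .$$
So replacing $\chi_1$ and $\chi_2$ by one does not change $\mathbb E[\tilde\mu_a\mid Z]$. After this replacement, averaging over $J$ and $J'$ gives
$$\bar X_{a,M\ell}+(X_{a,1}-B_1)+(B_1-\bar X_{a,M\ell})=X_{a,1}.\qquad∎$$

#### 2.2.2 A sufficient condition for efficiency

The first correction has constant size, so its replay must fail very rarely. The second is only as large as a standard error, so a vanishing failure probability is enough.

**Proposition 1.** *Consider a sequence of experiments, numbers $n_a\ge m\to\infty$, and constants $0<c<1<C$. Assume that*

*(a) $\mathbb P(N_a\notin[cn_a,Cn_a])+p_a(cn_a)=o(1/m)$;*

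*(b) $\mathbb P(|N_a-n_a|>\delta n_a)+p_a((1-\delta)n_a)\to0$ for every $\delta\in(0,1)$.*

*Then, for fixed $\varepsilon\le\min(c/C,1/6)$ and an absolute constant $C_0$,*
$$\operatorname{Var}\tilde\mu_a\le(1+C_0\sqrt\varepsilon)\frac{\sigma_a^2}{n_a}+o(1/m),\qquad \operatorname{Var}\hat\mu_a\le\frac{\sigma_a^2}{n_a}+o(1/m).$$

*Proof.* Let $E=\{cn_a\le N_a\le Cn_a\}$. The error is bounded, so $E^c$ contributes $o(1/m)$ to the mean squared error. On $E$, the length $\ell$ takes $O(1)$ values, all in $(\varepsilon cn_a/2,\,cn_a]$, and $M\le2/\varepsilon$. Summing over $\ell$ and averaging over $J$ gives
$$\mathbb P(E,\chi_1=1)=O(p_a(cn_a))=o(1/m).$$
This disposes of the first correction.

On $E'=E\cap\{|N_a-n_a|\le\varepsilon n_a\}$ we have
$$k:=\lfloor(1-3\varepsilon)n_a\rfloor\le M\ell\le(1-\varepsilon^2)n_a .$$
Only $O(1)$ block exchanges can occur on $E'$. By (b), the event $E''=E'\cap\{\chi_2=0\}$ has probability tending to one.

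Put $S(s)=s(\bar X_{a,s}-\mu_a)$ and $W=\max_{s\le Cn_a}|S(s)|$. Hoeffding's maximal inequality gives $\mathbb EW^4=O(n_a^2)$. On $E$,
$$|\bar X_{a,M\ell}-\mu_a|+|B_1-B_{J'}|\le4W/\ell .$$
By Cauchy–Schwarz, these two terms have mean square $o(1/n_a)$ on $E\setminus E''$.

On $E''$ the second correction vanishes, and
$$|\bar X_{a,M\ell}-\mu_a|\le\frac1k\Big(|S(k)|+\max_{k\le s\le n_a}|S(s)-S(k)|\Big).$$
By Doob's inequality, the right side has $L^2$ norm at most $\sigma_a(\sqrt k+2\sqrt{n_a-k})/k$. The triangle inequality now proves the first claim. The second follows from Theorem 3, because $\hat\mu_a$ does not depend on $\varepsilon$. ∎

### 2.3 Efficiency of Anytime UCB for All Gaps

#### 2.3.1 Exact merging of index policies

A *monotone index policy* plays the arm with the largest index $I_b(N_b(t-1),t)$, breaking ties by label. The index $I_b(s,t)$ is a symmetric function of the first $s$ rewards of arm $b$ and is nondecreasing in $t$. The largest index in round $t$ is the *level* $\Lambda_t$.

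**Lemma 1.** *Run a monotone index policy on two tables that differ by a permutation of the first $k$ rewards of arm $a$. Suppose that, for some $K\le v\le t_0<n$ and some $\lambda$, both runs satisfy:*

*(i) $N_a(t_0)\ge k$, and $N_b(t_0)\ge v$ for all $b$;*

*(ii) $\Lambda_t>\lambda$ for all $t\in(v,t_0]$;*

*(iii) $\Lambda_t\le\lambda$ for some $t\in(t_0,n]$.*

*Then the two runs have the same final counts.*

*Proof.* Let $t$ be the first round after $t_0$ in which either run has level at most $\lambda$. Mark the other run with a prime.

Suppose that $N(t-1)\ne N'(t-1)$. The totals agree, so some arm $b$ has $s:=N_b(t-1)<N'_b(t-1)$. The primed run made pull $s+1$ of arm $b$ in a round $u$ with $v\le s<u<t$. By (ii) and the choice of $t$, we have $\Lambda'_u>\lambda$. By (i), the function $I_b(s,\cdot)$ is the same for both tables. Hence
$$\Lambda_t\ge I_b(s,t)\ge I_b(s,u)=\Lambda'_u>\lambda,$$
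a contradiction.

So the counts agree after round $t-1$. Since $N_a(t-1)\ge k$, the runs have then seen the same unordered rewards, and they coincide from that point on. ∎

#### 2.3.2 Inference for ATE

UCB uses the index
$$I_b(s,t)=\bar X_{b,s}+\sqrt{2L(t)/s}.\tag{4}$$
We assume that the schedule $L$ is nondecreasing, that $L(t)\ge\gamma\log t$ for some $\gamma>1$, and that $t^{-\kappa}L(t)$ is eventually nonincreasing for some $\kappa<1$. UCB1 (Auer et al. 2002), rescaled to $[-1,1]$, has $L(t)=4\log t$. The schedules $\gamma\log t+t^{1-\alpha}$ with $\alpha\in(0,1]$ also qualify. The policy does not know $n$.

**Theorem 4.** *Fix $K$ and $L$. As $n\to\infty$, uniformly over all instances and pairs of arms,*
$$\operatorname{Var}\hat\Delta^{(i,j)}=V^{(i,j)}+\frac{o(1)}{N_{\min}},\qquad \operatorname{Var}\tilde\Delta^{(i,j)}\le V^{(i,j)}+\frac{4C_0\sqrt\varepsilon+o(1)}{N_{\min}}.$$
*The second bound holds for every sufficiently small fixed $\varepsilon$. If $L(t)\ge t^{c_1}$ for some $c_1>0$, then $N_{\min}$ can be replaced by $\min(\mathbb EN_i,\mathbb EN_j)$.*

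*Proof.* It suffices to treat an arbitrary sequence of instances. No constant below depends on the instance.

*Step 1: deterministic counts.* For $\lambda>\mu^*$ let $F(\lambda)=\sum_b(\lambda-\mu_b)^{-2}$, and let $\varphi(t)=t/(2L(t))$. Define $\lambda_n$, $n_b$ and $m$ by
$$F(\lambda_n)=\varphi(n),\qquad n_b=\frac{2L(n)}{(\lambda_n-\mu_b)^2},\qquad m=\min_bn_b.\tag{5}$$
Then $\sum_bn_b=n$ and $(\lambda_n-\mu^*)^2\le2KL(n)/n$. Consequently $m\ge\min\{L(n)/8,\ n/(4K)\}\to\infty$.

We need the following comparison, valid for $x\ge1$:
$$F(\lambda)\le xF(\lambda')\ \Longrightarrow\ (\lambda-\mu_b)^{-2}\le\big(1+K(x-1)\big)(\lambda'-\mu_b)^{-2}\ \text{ for all }b.\tag{6}$$
This is trivial if $\lambda\ge\lambda'$. Otherwise, the largest ratio of corresponding terms is $y=(\lambda'-\mu^*)^2/(\lambda-\mu^*)^2$. A best arm contributes at least $1/K$ of $F(\lambda')$. Thus $F(\lambda)\ge F(\lambda')(1+(y-1)/K)$, which proves (6).

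*Step 2: a good event.* For $\theta\in(0,1)$ and a large integer $v$, let
$$G(\theta,v)=\Big\{\sqrt s\,|\bar X_{b,s}-\mu_b|\le\theta\sqrt{2L(s\vee v)}\ \text{ for all }b,s\Big\}.$$
Apply (1) on the intervals $[w^i,w^{i+1}]$, with $w$ close to one. For any fixed $\beta<\gamma\theta^2$,
$$\mathbb P(G(\theta,v)^c)\le2K\sum_{i\ge0}e^{-\theta^2L(w^i\vee v)/w}=O(v^{-\beta}).\tag{7}$$

Work on $G(\theta,v)$ and put $\theta_\pm=1\pm\theta$. For $t>v$ and $s\le t$, the quantity $I_b(s,t)-\mu_b$ lies between $\theta_-\sqrt{2L(t)/s}$ and $\theta_+\sqrt{2L(t)/s}$. Therefore $\Lambda_t>\mu^*$, and
$$N_b(t-1)\ge\frac{2\theta_-^2L(t)}{(\Lambda_t-\mu_b)^2}\ \text{ for all }b,\qquad N_{a_t}(t-1)\le\frac{2\theta_+^2L(t)}{(\Lambda_t-\mu_{a_t})^2}.\tag{8}$$
Summing the first inequality over $b$ gives
$$F(\Lambda_t)<\varphi(t)/\theta_-^2.\tag{9}$$
For large $v$, the assumption on $L$ also gives $\varphi(t)\le(t/T)^{1-\kappa}\varphi(T)$ whenever $v\le t\le T$.

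*Step 3: upper bounds on counts.* By (9), $F(\Lambda_t)<F(\lambda_n)/\theta_-^2$ for $v<t\le n$. Combining (6) with the second part of (8), for large $n$,
$$N_b\le\max(v,C_\theta n_b),\qquad C_\theta=\theta_+^3\big(1+K(\theta_-^{-2}-1)\big).\tag{10}$$
The extra factor $\theta_+$ absorbs the last pull. Note that $C_\theta\to1$ as $\theta\to0$.

*Step 4: the level reaches a new minimum late.* Let $T\le n$ satisfy $v+K\le(1-\theta_-/\theta_+)T$, and let $\underline\lambda$ be the lowest level in $(v,T]$. Apply the second part of (8) to the last pull of each arm in this interval. This gives
$$T-v\le K+2\theta_+^2L(T)F(\underline\lambda).$$
Hence $\underline\lambda\le\lambda(T)$, where the deterministic number $\lambda(T)$ solves $F(\lambda(T))=\theta_-\varphi(T)/\theta_+^3$.

Put $q=(\theta_-/\theta_+)^{3/(1-\kappa)}$. For $v<t\le qT$, (9) gives $F(\Lambda_t)<F(\lambda(T))$. We conclude that
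$$\Lambda_t>\lambda(T)\ \text{ on }(v,qT],\qquad \Lambda_t\le\lambda(T)\ \text{ for some }t\in(v\vee qT,\,T].\tag{11}$$

*Step 5: lower bounds on counts.* Let $t_0=\lfloor qn\rfloor$, so that $t_0\ge q^2n$ for large $n$. Take $v=\lfloor c'm\rfloor$, with a constant $c'>0$ small enough that Step 4 applies to both $T=t_0$ and $T=n$.

With $T=t_0$, (11) supplies a round $t\in(v\vee q^3n,\,t_0]$ such that $F(\lambda_n)\le xF(\Lambda_t)$, where $x=\theta_+^3/(\theta_-q^2)$. Moreover, $L(t)\ge q^3L(n)$. By (6) and (8),
$$N_b(t_0)\ge c_\theta n_b\ \text{ for all }b,\qquad c_\theta=\frac{\theta_-^2q^3}{1+K(x-1)}.\tag{12}$$
Here $c_\theta\to1$ as $\theta\to0$. We may assume that $c'\le c_\theta$.

*Step 6: conclusion.* Permute the first $\lfloor c_\theta n_a\rfloor$ rewards of arm $a$. If both tables lie in $G(\theta,v)$, then (12), together with (11) for $T=n$, verifies the hypotheses of Lemma 1. The two tables have the same law. So (7), (10) and (12) give, for every $\beta<\gamma\theta^2$,
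$$\mathbb P\big(N_a\notin[c_\theta n_a,C_\theta n_a]\big)+p_a(c_\theta n_a)=O(m^{-\beta}).\tag{13}$$
Taking $\theta$ close to one allows $\beta>1$ and proves condition (a) of Proposition 1. Taking $\theta$ small proves condition (b).

For $\theta$ close to one, (7) and (10) also give $\mathbb P(N_a>v)=O(v^{-\beta})$ for all $v\ge C_\theta n_a$, with $\beta>1$. Thus $N_a/n_a$ is uniformly integrable, and $\mathbb EN_a=(1+o(1))n_a$. Proposition 1 and (2) now give both variance bounds.

If $L(t)\ge t^{c_1}$, then $m$ grows polynomially in $n$, and the sum in (7) is $o(1/n)$. We may then apply Proposition 1 with $n_a$ in place of $m$. ∎

**Corollary 1.** *Let $K=2$ and $\Delta=\mu_1-\mu_2>0$. Every design with regret $\mathcal R$ and an unbiased ATE estimator has variance at least*
$$\frac{\sigma_1^2\Delta}{n\Delta-\mathcal R}+\frac{\sigma_2^2\Delta}{\mathcal R}.$$
*UCB with $\hat\Delta$ attains this bound up to a factor $1+o(1)$, uniformly over instances whose variances are bounded away from zero. Uniformly over all $\Delta>0$, it satisfies*
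$$\mathcal R\le(2+o(1))\frac{L(n)}{\Delta},\qquad \operatorname{Var}\hat\Delta=O\Big(\frac{\Delta^2}{L(n)}+\frac1n\Big).$$
*The last variance bound also holds at $\Delta=0$.*

*Proof.* Substitute $\mathbb EN_2=\mathcal R/\Delta$ in Theorems 1 and 4, and use (5) with $\mathbb EN_b=(1+o(1))n_b$. ∎

For $L(t)=\gamma\log t$, the estimator $\hat\Delta$ has variance $O(1/n)$ at ties and $(1+o(1))\sigma_2^2/\mathbb EN_2$ at fixed gaps with $\sigma_2>0$. By Theorem 2, no sequentially weighted estimator has both properties under any policy with logarithmic regret.

## 3 Extension to Thompson Sampling

Gaussian TS draws independent samples $Y_b\sim\mathcal N(\bar X_{b,s},\gamma/s)$, where $s$ is the current count of arm $b$ and $\gamma\ge1$. It plays the arm with the largest sample. Lemma 1 does not apply to this policy, so we obtain merging from a suitable choice of seed.

The seed consists of independent standard exponential variables $E_{b,s}$. Start a continuous time axis after round $K$. While arm $b$ has count $s$, its clock $E_{b,s}$ runs down at a rate equal to its current propensity. When a clock expires, that arm is pulled. By memorylessness, the pulls have the law of TS, and the durations of the rounds are independent standard exponentials.

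Such a seed can be generated afterwards from any TS log. Draw the durations independently, and integrate each arm's propensity between its pulls. Then add an independent standard exponential to each unfinished clock.

**Theorem 5.** *Fix an instance with a unique best arm. Under Gaussian TS, for every pair of arms,*
$$\operatorname{Var}\hat\Delta^{(i,j)}=V^{(i,j)}+o(1/\log n),$$
*and each inferior arm has $\mathbb EN_a=(2\gamma+o(1))\log n/\Delta_a^2$. The bound for $\tilde\Delta^{(i,j)}$ in Theorem 4 also holds.*

*Proof.* Let arm 1 be best. Put $n_1=n$, and $n_a=2\gamma\log n/\Delta_a^2$ for $a\ne1$. Fix $\delta\in(0,1/4)$ and let $k_a=\lceil(1-\delta)n_a\rceil$. Choose $\zeta>0$ small in terms of $\delta$ and the instance. Constants in $O(\zeta)$ do not depend on $\zeta$. Call an event *likely* if its complement has probability $o(1/\log n)$. Below, $a$ denotes an inferior arm.

By (1), the event
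$$G=\big\{\sqrt s\,|\bar X_{b,s}-\mu_b|\le\zeta\sqrt{\log n}\ \text{ for all }b\text{ and }s\le n\big\}$$
is likely. Let $\rho_{a,s}=\Phi(-\sqrt{s/\gamma}\,(\mu_1-\bar X_{a,s}))$, where $\Phi$ is the standard normal distribution function. On $G$, Gaussian tail estimates give, for large $n$ and $s\le n$,
$$\rho_{a,s}=n^{-s/n_a+O(\zeta)}\ \ (s\le2n_a),\qquad \rho_{a,s}\le n^{-1/2}\ \ (s\ge k_a),\qquad 1-\rho_{a,s}\ge n^{-\zeta}.\tag{14}$$

*Step 1: early rounds.* Call a round *low* if every sample is at most $\mu_1-\zeta$. Let $U$ count the low rounds, and let $U_s$ count those in which arm 1 has count $s$. Put $d=\mu_1-\bar X_{1,s}$ and $q_s=\Phi(\sqrt{s/\gamma}\,(\zeta-d))$.

Condition on the table. Whenever all other samples are at most $\mu_1-\zeta$, arm 1 exceeds this value with probability $q_s$ and is then pulled. Thus $U_s$ is dominated by the number of failures before a success of probability $q_s$. With $\beta=(1-\zeta/2)^{-1}\in(1,2)$, this gives
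$$\mathbb EU_s^\beta\le2\,\mathbb E\big[(1-q_s)q_s^{-\beta}\big].$$

If $d\le\zeta/2$, the integrand is at most $4e^{-s\zeta^2/(8\gamma)}$. If $d>\zeta/2$, then $d\le2$ implies $(d-\zeta)_+\le(1-\zeta/2)d$. Since $1/\Phi(-x)\le C(1+x)e^{x^2/2}$ for $x\ge0$,
$$q_s^{-\beta}\le Cs\,e^{(1-\zeta/2)sd^2/2}\le Cs\,e^{-\zeta^3s/32}\,e^{(1-\zeta/4)sd^2/2}.$$
The last factor has bounded expectation, because $\sqrt s\,d$ is sub-Gaussian with variance proxy one. Hence $\mathbb EU_s^\beta$ decays exponentially in $s$. Minkowski's inequality gives $\mathbb EU^\beta=O(1)$, so $U<k_a/4$ is likely.

Let $t_0=\lceil n^{1/8}\rceil$. Outside low rounds, a pull of arm $a$ requires $Y_a>\mu_1-\zeta$. On $G$, at counts $s\ge k_a/2$, this has conditional probability at most $n^{-3/8+O(\zeta)}\le n^{-1/4}$. A union bound over $t_0$ rounds shows that the event
$$N_a(t_0)\le k_a/2+1+U<k_a\quad\text{for all }a\ne1\tag{15}$$
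is likely. The conclusion $N_a(t_0)<k_a$ concerns only the counts, so it is also likely in the clock representation.

*Step 2: later propensities.* Work on $G$ and on the event that $N_a(t_0)<k_a$ for all $a\ne1$. After round $t_0$, arm 1 has at least $t_0/2$ observations. Its sample is therefore within $n^{-1/20}$ of $\mu_1$, except with conditional probability at most $n^{-5}$.

For $s\le2n_a$, moving the threshold $\mu_1$ by $n^{-1/20}$ changes $\rho_{a,s}$ by a factor $1+O(n^{-1/20}\log n)$. Also, $\rho_{a,s}\ge n^{-3}$. Put $\eta=n^{-1/30}$ and write $s_b$ for the current counts. Independence of the samples gives, whenever $s_a\le2n_a$,
$$(1-\eta)\rho_{a,s_a}\prod_{b\ne1,a}(1-\rho_{b,s_b})\le\pi_t(a)\le(1+\eta)\rho_{a,s_a}.\tag{16}$$

*Step 3: the clocks determine the final counts.* It is likely that:

- round $t_0$ ends by time $2t_0$;
- round $n$ ends within $n^{2/3}$ of time $n$;
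- $n^{-\delta/4}\le E_{a,s}\le\log n$ for all $a\ne1$ and $s\le2n_a$.

Assume these events as well. By (14) and (16), after round $t_0$ an arm with $s_a<k_a$ has propensity at least $n^{-1+\delta-O(\zeta)}$. So every inferior arm reaches count $k_a$ by time $n^{1-\delta/2}$.

For $s\ge k_a$ and continuous time $x$, define
$$T_{a,s}=\sum_{r=k_a}^s\frac{E_{a,r}}{\rho_{a,r}},\qquad A_a(x)=\int_0^x\mathbb I\{s_a\ge k_a\}\frac{\pi(a)}{\rho_{a,s_a}}\,dx' ,$$
where the integrand uses the counts and propensities at time $x'$. Pull $s+1$ of arm $a$ occurs exactly when $A_a$ reaches $T_{a,s}$.

The integrand vanishes through round $t_0$. While $s_a\le2n_a$, it is at most $1+\eta$. After time $n^{1-\delta/2}$, it is also at least $1-2\eta$, by (14) and (16). For $s^*=\lfloor(1+\delta)n_a\rfloor$, we have $T_{a,s^*}\ge n^{1+3\delta/4-O(\zeta)}>2n$. Hence $k_a\le N_a\le s^*$, and the final value of $A_a$ is $n(1+O(n^{-c}))$ for some $c>0$.

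It follows that $N_a$ equals
$$\tilde N_a=\min\{s\ge k_a:\ T_{a,s}>n\},$$
unless $|\log(T_{a,s}/n)|=O(n^{-c})$ for some $s\le s^*$.

Given the table, $T_{a,s}$ is a positive linear combination of $j=O(\log n)$ independent exponentials. It is therefore the product of their sum and a factor independent of that sum. The logarithm of the sum has density at most $j^je^{-j}/\Gamma(j)\le\sqrt j$. So the exception has probability $O(n^{-c}\log^{3/2}n)$, and it is likely that $N_a=\tilde N_a$ for all $a\ne1$.

*Step 4: conclusion.* The variables $\tilde N_b$ do not depend on the rewards of arm 1. They are also unchanged by permuting the first $k_a$ rewards of an inferior arm $a$. Permuted tables have the same law, and the counts sum to $n$. Thus $p_1(n)$ and $p_a(k_a)$ are $o(1/\log n)$. Since $\delta$ is arbitrary, Proposition 1 applies to every arm with $m=\min_bn_b$.

It remains to bound $\mathbb EN_a$. Consider the pulls of arm $a$ at counts $s\ge(1+\delta)n_a$.

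- Those in low rounds number at most $U$.
- Those with $\bar X_{a,s}>\mu_a+\zeta$ number at most $\sum_se^{-s\zeta^2/2}$ in expectation.
- Any other such pull has conditional probability at most $\exp(-s(\Delta_a-2\zeta)^2/(2\gamma))\le1/n$ in each round.

So $\mathbb EN_a\le(1+\delta)n_a+O(1)$. Together with Step 3, this gives $\mathbb EN_b=(1+o(1))n_b$ for every arm. Inequality (2) completes the proof. ∎

## 4 Discussion

**Small gaps.** Case 2 in Section 4 of Simchi-Levi and Wang (2023) concerns $n^{-1/2}\lesssim\Delta\lesssim n^{-(1-\alpha)/2}$. There, their design has error $\widetilde O(n^{-(1-\alpha)/2})$, and they suggest a lower bound of order $\sqrt{\Delta/\log n}$. By Corollary 1, UCB1 has regret $O(\log n/\Delta)$ and admits an exactly unbiased estimator with error $O(\Delta/\sqrt{\log n}+n^{-1/2})$. This is below the suggested bound when $\Delta\to0$. The order agrees with known interval lengths (Ma, Cai and Wei 2026), and the constant is optimal among unbiased designs with the same regret.

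**Anytime reporting.** Neither policy uses the horizon, so the estimators are exactly unbiased at every deterministic reporting time. The schedule $L$ may also change its growth rate during the experiment, within the stated assumptions. This allows a prespecified time-varying balance between regret and precision.

**Limitations.** The policy must be known, and the rewards of each arm must be i.i.d. Under drift, IPW remains unbiased for the time-averaged effect, while our estimators need not be. Efficiency is asymptotic, and convergence may be slow when an arm has only logarithmically many observations.

For logarithmic UCB with $K\ge3$, Theorem 4 settles the largest pairwise variance when the reward variances are bounded away from zero. It need not be sharp for two arms that are both sampled far more often than a third. For TS, we do not treat tied best arms or shrinking gaps. Finally, we have no fast algorithm for computing $\hat\Delta$ exactly. The computable estimator is $\tilde\Delta$, whose excess variance is controlled by $\varepsilon$.

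## 5 Concluding Remarks

Low regret limits how much information a bandit experiment collects about a treatment effect. For two-armed UCB at every gap, and for Gaussian TS with a unique best arm, requiring exact unbiasedness causes no further first-order loss. A sequentially weighted estimator must fix each weight before seeing later outcomes, so accuracy at ties forces it to discard the observations that identify the inferior arm. Replaying the policy on reordered rewards lets those same observations serve both the allocation and the estimate.
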